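# One or Two FIFO Queues per Node: The Delay Cost of Head-of-Line Blocking in Multi-Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-hop wireless networks in which each node keeps the packets of all its flows in one or two First-In, First-Out (FIFO) queues. Routes are fixed and channels are static. Interference is arbitrary, provided that a node sends at most one packet and receives at most one packet per slot. A central controller schedules the links and orders admissions at the sources. We determine how the backlog of a fixed network grows at load $1-\epsilon$, in the worst case over networks. Two queues per node always achieve mean backlog $O(1/\epsilon)$, the same order as per-flow queues. One queue per node always achieves $\exp(O(\log^2(1/\epsilon)))$, and this is tight: in a two-hop network with three relays, every policy has mean backlog $\exp(\Omega(\log^2(1/\epsilon)))$. The constants in the upper bounds depend on the network and are very large.

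## I. Introduction

Backpressure scheduling stabilizes a wireless network at every load $1-\epsilon<1$, with mean backlog $O(1/\epsilon)$ [1], [2]. It needs a separate queue for each flow at each node. Radio interfaces offer only a few FIFO queues, so flows must share them, and a packet whose link is unavailable holds up everything behind it. This is head-of-line (HOL) blocking.

Zhou, Seferoglu and Koyuncu [3] studied this problem in single-hop networks and asked what wireless networks with shared FIFO queues can achieve. For multi-hop networks, Seferoglu and Modiano [4, footnote 2] list the model with one queue per node as open. The difficulty is that the order in which a relay must transmit is fixed by earlier scheduling decisions.

**Example 1.** Three relays $R_0,R_1,R_2$ each forward five two-hop flows. Flow $(j,i)$, $1\le i\le5$, goes from its own source through $R_j$ to its own destination. Define permutations
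$$\pi_0=\mathrm{id},\qquad \pi_1=(1\,2),\qquad \pi_2=(1\,2\,3\,4\,5).$$
Give the uplink of flow $(j,i)$ the color $i$, and its downlink the color $\pi_j(i)$. Links may be active together only if they are all uplinks of one color or all downlinks of one color. With per-flow queues, cycling through these ten choices serves every flow at rate $1/10$, which is the largest possible common rate. □

Sharing a queue makes this simple network hard to operate.

*Example 1 - continued:* Give each relay one FIFO queue, and let the colors of the uplink slots spell a word $Z$. Relay $R_j$ then needs downlink colors in the order $\pi_jZ$. All three relays can transmit together only while $Z$, $\pi_1Z$ and $\pi_2Z$ agree. The word $1234512345\cdots$ reconciles $R_0$ with $R_2$ after a shift by one letter, but it does not suit $R_1$. □

In this work, we ask how many FIFO queues a node needs to perform like per-flow queueing, and what is lost with fewer. We assume fixed routes, static channels, at most one packet sent and one received per node and slot, and centralized control of scheduling and admission order. Our contributions are as follows.

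- We show that two FIFO queues per node deliver any batch of packets within an additive constant of the time needed by any queueing architecture.
- We develop a flow control and scheduling algorithm, $wFC$, that knows $\epsilon$ but not the arrival rates. Its mean backlog is $O(1/\epsilon)$ with two queues per node and $\exp(O(\log^2(1/\epsilon)))$ with one.
- We prove that with one queue per node, every policy in Example 1 has mean backlog $\exp(\Omega(\log^2(1/\epsilon)))$. The second queue is therefore necessary for any general polynomial bound.
- We give versions of the upper bounds for nodes that handle several packets per slot, using more queues, and for ON/OFF links with a common ON probability, with a weaker polynomial bound.

Section II defines the model. Section III treats batch delivery, and Section IV presents $wFC$. Section V gives the lower bound. Section VI discusses related work, and Section VII concludes.

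## II. System Model

*Wireless Network Setup:* There are $N$ nodes, and time is slotted. In each slot the scheduler activates a set of links from a family $\mathcal S$, which contains every single link and is closed under taking subsets. In each set of $\mathcal S$, a node transmits on at most one link and receives on at most one link. An active link carries one packet.

*Flow Rates:* Each flow $f$ has a fixed loop-free route of at most $L$ hops. Its arrivals $A_f(t)$ have mean $\lambda_f$ and finite second moment, and the arrival vectors are i.i.d. over slots. As in [2], [4], new packets wait in a transport-layer reservoir. Between slots, the flow controller may admit reservoir packets, in any order, into the queues of their source nodes.

*Queue Structure and Evolution:* Each node has $d$ FIFO queues. An entering packet joins the tail of a queue chosen by the controller. It leaves only from the head, and only by being transmitted. In particular, a packet cannot move between the queues of a node or rejoin its own queue. A received packet can be forwarded from the next slot on. Destinations absorb their packets immediately.

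*Load and Backlog:* The capacity region $\Lambda$ consists of the vectors $\lambda\ge0$ whose link loads lie in the convex hull of the indicator vectors of $\mathcal S$. It is a rational polytope. For $b\ge0$, let
$$\|b\|=\min\{t\ge0: b\in t\Lambda\}.$$
This function is monotone and subadditive. The *load* is $\|\lambda\|$.

The system starts empty. Let $Q(t)$ count the packets in all reservoirs and queues at the start of slot $t$. The mean backlog, which determines mean delay through Little's law, is
$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}E[Q(t)].$$
Throughout, $0<\epsilon\le1/2$. Constants, written $C$ or hidden in $O(\cdot)$, may depend on the network, its routes and a bound on the second moments of the arrivals. They do not depend on $\epsilon$.

## III. Batch Delivery

A *batch* is an integer vector $b$, with $b_f$ packets waiting in the reservoir of flow $f$. No queueing architecture can deliver it in fewer than $\|b\|$ slots. We first turn FIFO delivery into a problem about words, and then solve that problem for one queue and for two.

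### A. Schedules as Words

Fix a nonzero vertex $v$ of $\Lambda$. By rationality, there is an integer $P$ such that $Pv$ is integral and some list of $P$ activation sets uses each link exactly $\sum_f Pv_f$ times, the sum being over flows on that link. Assign these uses to flows, so that $f$ receives $Pv_f$ uses of every link on its route.

Call the $P$ labeled activation sets *slot letters*. Add $Pv_f$ *admission letters* for each $f$, each of which admits one packet of $f$ and takes no time. Number all these letters $1,\dots,m$, keeping them distinct even when they have the same effect.

For a node $x$ and a letter $a$, let $\mathrm{in}_x(a)$ be the flow of the packet that enters the queues of $x$. Let $\mathrm{out}_x(a)$ be the flow of the packet that $x$ transmits. Either value may be "none". Each flow occurs equally often among the two sets of values. Hence there is a permutation $g_x\in S_m$ with
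$$\mathrm{out}_x(g_xa)=\mathrm{in}_x(a)\quad\text{for every letter }a. \tag{1}$$

Permutations act on words letter by letter. A nonempty word is *uniform* if all letters occur equally often. We execute a uniform word $Z$ repeatedly and call the repetitions *frames*. Position $(r,p)$ is the $p$th letter of frame $r$, and positions are ordered by execution.

We call $Z$ *$(d,\delta)$-good* if, for every $g\in S_m$, there is an injective partial map $\psi_g$ from positions to positions such that:

1. if $\psi_g(r,p)=(r',p')$, then $Z_{p'}=gZ_p$ and $r'\in\{r+1,r+2\}$;
2. the domain splits into $d$ parts, on each of which $\psi_g$ is increasing;
3. $\psi_g$ is undefined at no more than $\delta|Z|$ positions of each frame.

**Lemma 1.** *Let $Z$ be uniform and $(d,\delta)$-good, with $Nm\delta\le1/2$, and let $t\ge0$. With $d$ queues per node, any batch with $b_f\le\lceil tv_f\rceil$ for all $f$ can be delivered within*
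$$\frac{t}{1-Nm\delta}+(4L+1)|Z|$$
*slots. The queues start and end empty, and no node's queues hold more than $3|Z|$ packets.*

*Proof:* Let each letter occur $u$ times in $Z$. A frame then lasts $uP\le|Z|$ slots, and $|Z|=um$.

Trace an itinerary from each admission letter in the first $J$ frames. A packet entering node $x$ at some position is to leave at the image of that position under $\psi_{g_x}$. By (1), the letter there transmits the correct flow from $x$. Every itinerary either reaches the destination by frame $J+2L$ or meets an undefined value.

The maps are injective, and each letter brings at most one packet into a node. By induction along the routes, distinct itineraries never enter a node, or leave it, at the same position. Hence at most $(J+2L)N\delta um$ itineraries fail. If $v_f>0$, then $Pv_f\ge1$, so the number of complete itineraries of $f$ is at least
$$uPv_f\,[J-(J+2L)Nm\delta]\ \ge\ uPv_f\,[J(1-Nm\delta)-L].$$
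For $J=\lceil (t/(uP)+L)/(1-Nm\delta)\rceil$, this is at least $tv_f$. The $J+2L$ frames then fit within the stated time.

Assign the packets of the batch to complete itineraries, and activate only links that carry a packet. At each node, choose the queue according to the part of the domain that contains the entry position. By property 2, each queue is asked for its packets in their order of entry. Every packet is therefore at the head when its turn comes. By property 1, a node holds only packets from the current frame and the two before it. ∎

Every batch can be written as $b=\sum_v t_vv$ over the finitely many nonzero vertices, with $t_v\ge0$ and $\sum_vt_v\le\|b\|$. Applying Lemma 1 to these vertices in turn delivers $b$. It remains to construct good words.

### B. Single FIFO Queue

An *alignment* of two sequences is a common subsequence together with its positions in both. The remaining entries are *omitted*. The next lemma gives a word that is almost unchanged by every relabeling of its letters.

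**Lemma 2.** *Let $W$ be a nonempty word on $\{1,\dots,m\}$, and call the words $hW$, $h\in S_m$, cells. For $0<\delta\le1/2$, there is a word $Z$ made of $n\le\exp(C_m\log^2(1/\delta))$ cells with the following property. For every $g\in S_m$, the cell sequences of $gZ$ and $Z$ have an alignment that omits at most $\delta n$ cells from each. This alignment contains a run of at least $n/(2\,m!)$ aligned cells that are consecutive in both sequences.*

*Proof:* Let $M=\lceil2/\delta\rceil$. Writing concatenation as a product, set $Z^{(0)}=W$ and
$$Z^{(k+1)}=\prod_{h\in S_m}\Big(Z^{(k)}\cdot hZ^{(k)}\cdots h^{M-1}Z^{(k)}\Big). \tag{2}$$
Call the factor indexed by $h$ *section $h$*. We construct alignments recursively. Let $e_k$ be the largest fraction omitted at level $k$, over all $g$, starting with $e_0=1$.

Fix $g$. In a section $h\ne g$, we must align $gh^iZ^{(k)}$ with $h^iZ^{(k)}$ for each $i$. Apply $h^i$ to the alignment of $(h^{-i}gh^i)Z^{(k)}$ with $Z^{(k)}$. This omits a fraction at most $e_k$.

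In section $g$, both words contain $gZ^{(k)}\cdots g^{M-1}Z^{(k)}$ as a consecutive block. Aligning this block omits a fraction $1/M$ of the section. It also supplies a run occupying a fraction $(M-1)/(M\,m!)\ge1/(2\,m!)$ of the whole word. Thus
$$e_{k+1}\le\Big(1-\frac1{m!}\Big)e_k+\frac1{m!\,M},\qquad\text{so}\qquad e_k\le \exp(-k/m!)+\frac1M .$$
Take $k=\lceil m!\ln(2/\delta)\rceil$ and $Z=Z^{(k)}$. Then $e_k\le\delta$, and $n=(m!\,M)^k$ satisfies the stated bound. ∎

**Theorem 1.** *In the model of Section II with one queue per node, every batch $b$ can be delivered within $(1+\epsilon)\|b\|+\exp(C\log^2(1/\epsilon))$ slots.*

*Proof:* For each nonzero vertex, apply Lemma 2 with $W=12\cdots m$ and $\delta=\epsilon/(2Nm)$. When position $p$ of $gZ$ is aligned with position $p'$ of $Z$, set $\psi_g(r,p)=(r+1,p')$. This makes the uniform word $Z$ $(1,\delta)$-good. Now use Lemma 1 and $1/(1-\epsilon/2)\le1+\epsilon$. ∎

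### C. Two FIFO Queues

A second queue can store the letters that an alignment omits. It must then return them in a different order, although it cannot recirculate them.

Passing traffic makes this possible. When a packet that could go straight through belongs to the same flow as the head of the second queue, we forward the stored packet and store the new one. The flow labels in the second queue rotate, and no transmission is wasted. A similar operation exchanges two neighboring labels. The long run in Lemma 2 provides enough such operations to repair every omission.

**Theorem 2.** *In the model of Section II with two queues per node, every batch $b$ can be delivered within $\|b\|+C$ slots. The queues of a node never hold more than $C$ packets.*

*Proof:* See Appendix A. ∎

With saturated reservoirs, delivering the batches $\lfloor r\lambda\rfloor$, $r=1,2,\dots$, attains any $\lambda\in\Lambda$ as a long-run throughput. This includes boundary points. Two bounded queues per node thus attain every utility-optimal operating point of per-flow queueing exactly.

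## IV. Flow Control and Scheduling

### A. Random Arrivals

We now group random arrivals into batches. By Theorems 1 and 2, any batch can be delivered within $(1+\epsilon/4)\|b\|+K$ slots, where
$$K=\exp(O(\log^2(1/\epsilon)))\ \text{ for }d=1,\qquad K=O(1)\ \text{ for }d=2.$$
Let $\kappa=\|\mathbf 1\|$, where $\mathbf 1$ is the all-ones vector. Divide time into rounds of $T=\lceil4(K+2\kappa)/\epsilon\rceil$ slots.

**Word-Based FIFO Control ($wFC$):**

- *Flow Control:* Keep a counter $X_f$ for each flow, initially zero. In slot $t$, choose $\mu(t)\in\Lambda$ to maximize $\sum_fX_f(t)\mu_f(t)$, and set
$$y_f(t)=\min\{X_f(t),(1-\epsilon/2)\mu_f(t)\},\qquad X_f(t+1)=X_f(t)-y_f(t)+A_f(t).$$
By the end of slot $t$, mark the first $\lfloor\sum_{s\le t}y_f(s)\rfloor$ packets of flow $f$ as *released*.
- *Scheduling:* In each round, admit and deliver the packets released during the previous round, using Theorem 1 or Theorem 2.

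**Theorem 3.** *In the model of Section II, suppose that $\|\lambda\|\le1-\epsilon$. Then $wFC$ achieves $\bar Q=O(1/\epsilon)$ with two queues per node, and $\bar Q\le\exp(O(\log^2(1/\epsilon)))$ with one queue per node.*

*Proof:* See Appendix B. ∎

### B. Other Link Models

**Corollary 1.** *Let the feasible schedules be a finite, downward-closed set of integer link rate vectors that serves every link. Suppose each node sends at most $c$ packets and receives at most $c$ packets per slot. Then Theorems 1–3 hold with $c$ queues in place of one and $2c$ queues in place of two.*

*Proof:* Form the letters as before. At each node, pair the packet entries in these letters with transmissions of the same flow. The pairs form a bipartite multigraph, of degree at most $c$, on two copies of the alphabet. By König's edge-coloring theorem, it splits into $c$ matchings. Extend each matching to a permutation and give it its own one or two queues. Each matching now plays the role of a node in Lemma 1, with $N$ replaced by $cN$. Only constants change in the remaining proofs. ∎

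**Corollary 2.** *In the model of Section II, let every link be ON with the same probability $\bar p>0$, independently over links and slots. Suppose the state is learned only after an attempt, and a failed packet stays at the head of its queue. The capacity region is then $\bar p\Lambda$. If $\|\lambda\|\le(1-\epsilon)\bar p$, one can achieve $\bar Q=O(\epsilon^{-4})$ with two queues per node, and $\bar Q\le\exp(O(\log^2(1/\epsilon)))$ with one.*

*Proof:* See Appendix B. ∎

## V. Performance Limits

### A. Baseline

A single link with Poisson arrivals of rate $1-\epsilon$ has mean backlog $\Omega(1/\epsilon)$ under any queueing architecture. The two-queue bound of Theorem 3 therefore has the best order possible in general.

### B. Single FIFO Queue

The one-queue bound is also tight, up to the constant in its exponent.

**Theorem 4.** *In the network of Example 1 with one queue per node, let every flow have arrival rate $(1-\epsilon)/10$. As $\epsilon\to0$, every policy satisfies*
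$$\bar Q\ \ge\ 2^{(1/8-o(1))\log_2^2(1/\epsilon)}.$$
*This holds even for policies that know all future arrivals.*

*Proof:* See Appendix C. ∎

The proof views each relay as an increasing map between transmission times. Near capacity, these maps are locally almost translations, so their commutators move points much less than the maps themselves do. On colors, however, commutators of 5-cycles can remain 5-cycles indefinitely. The maps must therefore keep moving points, which is possible only if the original delays were very long.

**Example 2.** Give the fifteen flows of Example 1 Poisson arrivals of rate $(1-\epsilon)/10$. The least achievable mean backlog is $\exp(\Theta(\log^2(1/\epsilon)))$ with one queue per node. With two queues per node, it is $O(1/\epsilon)$. □

## VI. Related Work

Karol, Hluchyj and Morgan [5] showed that HOL blocking limits a large input-queued switch to about 58% throughput. The work in [3] treats shared FIFO queues over single-hop ON/OFF links. In both analyses, the destinations of successive packets are random. Our controller chooses the admission order, and our results do not determine the stability region when that order is uncontrolled.

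Several multi-hop schemes replace per-flow queues with per-link FIFO queues. These include shadow-queue scheduling [6], the scheme of Ji, Joo and Shroff for flows that form no loops [7], and the Proportional Scheduler of Bramson, D'Auria and Walton [8]. The architecture in [4] also uses per-link queues at the link layer. Packets in a per-link queue all wait for the same link, so there is no blocking between links, but the number of queues grows with the node degree. We use one or two queues whatever the degree.

The correspondence between parallel queues and increasing subsequences is classical [9]. It shows that a prescribed transmission order can require arbitrarily many queues, which is why we repeat and rearrange the schedule. The recursion (2) is a substitution of Prouhet–Thue–Morse type. The counters in $wFC$ use standard max-weight and drift arguments [1], [2].

Our lower bound borrows three ideas. Iterating commutators of 5-cycles is Barrington's device [10]. The contraction of commutators near the identity underlies the Solovay–Kitaev theorem [11] and is related to Thurston's stability theorem [12]. Lemma 3 below is a form of the Hardy–Littlewood maximal inequality.

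## VII. Conclusion

For centrally controlled networks with fixed routes, static unit-rate links and at most one packet sent and received per node and slot, we determined the worst-case order of the delay caused by shared FIFO queues. Two queues per node match the $1/\epsilon$ order of per-flow queueing. With one queue, the order is $\exp(\Theta(\log^2(1/\epsilon)))$.

These results describe limits and do not give a practical protocol. The words we construct have at least $(m!)^{m!}$ letters, and the two-queue scheme may reorder the packets of a flow. The best dependence on network size remains open, as does the delay achievable with two queues under unequal link rates or general fading.

## Appendix A: Proof of Theorem 2

By Lemma 1, it suffices to find a uniform $(2,0)$-good word for each $m$.

Let $W$ be the concatenation of $aba$ over all ordered pairs of letters $(a,b)$, including $a=b$. This word is uniform and has length $\ell=3m^2$. Every cell $hW$ is a rearrangement of $W$ and contains every pattern $aba$ as three consecutive letters.

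Take $Z$ from Lemma 2 with $\delta=1/(2\,m!\,\ell^3)$, and fix $g$. Let $q\le\delta n$ be the number of cells omitted on each side of the alignment. The run contains at least $n/(2\,m!)\ge\ell^3q$ cells.

We construct a machine with two FIFO queues, $\mathsf A$ and $\mathsf B$. It reads $gZ$ by pushing each letter onto a queue, and writes $Z$ by popping letters. Queue contents are listed head first.

*Step 1: Rearranging $\mathsf B$.* Suppose $\mathsf A$ is empty and the machine must read a cell and write the same cell. It can *pass* a letter by pushing it onto $\mathsf A$ and popping it at once. While passing the rest of the cell, it can also perform either of the following operations.

- *Rotation.* If $\mathsf B=aY$, use an occurrence of $a$ in the cell. Push it onto $\mathsf B$ and pop $\mathsf B$. This writes $a$ and leaves $\mathsf B=Ya$.
- *Exchange.* If $\mathsf B=abY$, use an occurrence of $aba$. Push $a$ onto $\mathsf A$ and pop $\mathsf B$. Push $b$ onto $\mathsf B$ and pop $\mathsf B$. Push $a$ onto $\mathsf B$ and pop $\mathsf A$. This writes $aba$ and leaves $\mathsf A$ empty and $\mathsf B=Yba$.

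Suppose $\mathsf B$ holds $q$ cells. A sweep of at most $q\ell$ operations sends each letter to the back once. It can perform any prescribed set of disjoint transpositions of neighbors.

Any cell can be turned into any other by at most $\ell^2$ transpositions of neighbors. Working on all $q$ cells in parallel, $\ell^2$ sweeps turn the content of $\mathsf B$ into any other sequence of $q$ cells. This uses at most $\ell^3q$ input cells, so it fits within the run.

*Step 2: Processing $gZ$ once.* Let $U_1$ and $U_2$ be the concatenations of the omitted cells of $gZ$ before and after the run. Define $V_1$ and $V_2$ likewise for $Z$. Start with $\mathsf A$ empty and $\mathsf B=V_1U_2$.

Scan the alignment from left to right. Outside the run, pass each aligned cell, push each omitted cell of $gZ$ onto $\mathsf B$, and pop each omitted cell of $Z$ from $\mathsf B$. The content of $\mathsf B$ evolves as
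$$V_1U_2\ \xrightarrow{\text{before the run}}\ U_2U_1\ \xrightarrow{\text{during the run}}\ V_2V_1\ \xrightarrow{\text{after the run}}\ V_1U_2 .$$
The middle transition is possible by Step 1, because both words consist of $q$ cells. Any unused cells of the run are passed.

The machine has now read $gZ$, written $Z$, and returned to its initial state. It has popped $\mathsf B$ at least $q\ell$ times, so every letter initially stored there has left.

*Step 3: Defining $\psi_g$.* Repeat Step 2 forever. Suppose the letter read at position $p$ in repetition $r$ is written at position $p'$ in repetition $r'$. Then $r'\in\{r,r+1\}$ and $Z_{p'}=gZ_p$. Set $\psi_g(r,p)=(r'+1,p')$.

This map is injective and defined everywhere. It is increasing on the positions pushed onto $\mathsf A$, and on those pushed onto $\mathsf B$. Thus $Z$ is $(2,0)$-good. The initial content of $\mathsf B$ serves only to define the map, and the physical queues in Lemma 1 start empty. ∎

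## Appendix B: Proofs of Theorem 3 and Corollary 2

*Theorem 3.* The batch $b$ released in one round satisfies $\|b\|\le(1-\epsilon/2)T+\kappa$, where $\kappa$ accounts for rounding. Its delivery takes at most
$$(1+\epsilon/4)(1-\epsilon/2)T+2\kappa+K\le(1-\epsilon/4)T+\epsilon T/4=T$$
slots, so it ends within the next round. Since $\mu_f\le1$, each flow has at most $2T$ released but undelivered packets. It also has at most $X_f(t)+1$ unreleased packets.

Let $\beta=\sum_f(1+E[A_f(t)^2])$. Squaring the counter update gives
$$E\Big[\sum_f\big(X_f(t+1)^2-X_f(t)^2\big)\,\Big|\,X(t)\Big]\le\beta+2\sum_fX_f(t)\big(\lambda_f-(1-\epsilon/2)\mu_f(t)\big).$$
The vector $\lambda+\frac{\epsilon}{2\kappa}\mathbf 1$ lies in $(1-\epsilon/2)\Lambda$. By the choice of $\mu(t)$, the right side is therefore at most $\beta-(\epsilon/\kappa)\sum_fX_f(t)$.

Taking expectations and summing over time bounds the time average of $E[\sum_fX_f(t)]$ by $\beta\kappa/\epsilon$. Hence $\bar Q=O(1/\epsilon+T)$. Substituting the two values of $K$ proves the theorem. ∎

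*Corollary 2.* Treat a bundle of $s=\lceil256N/\epsilon^2\rceil$ packets of one flow as a single packet, allowing incomplete bundles. Stretch each slot of the schedule until every active link has transferred its bundle.

A full bundle needs a time with mean $s/\bar p$ and variance at most $s/\bar p^2$. At most $N$ links are active. A stretched slot therefore has mean length at most
$$(s+\sqrt{sN})/\bar p\le(1+\epsilon/16)s/\bar p,$$
and second moment $O(s^2)$.

Use Theorem 2, or Theorem 1 with $\epsilon/16$ in place of $\epsilon$, and let $K\ge1$ bound its additive term. A batch $b$ then has expected delivery time at most $(1+\epsilon/4)\|b\|/\bar p+O(sK)$.

Run the flow control of $wFC$ on $\bar p\Lambda$, with $T$ a sufficiently large constant multiple of $sK/\epsilon$. Deliver the batches in order. Conditionally on the past, the delivery time $S_r$ of batch $r$ has mean at most $(1-\epsilon/8)T$ and second moment $O(T^2)$.

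The waiting times of the batches obey $Y_{r+1}=\max(Y_r+S_r-T,0)$. The conditional drift of $Y_r^2$ is thus at most $O(T^2)-\epsilon TY_r/4$, and the time average of $E[Y_r]$ is $O(T/\epsilon)$. Each round releases $O(T)$ packets, and the counters are bounded as above. Therefore $\bar Q=O(T/\epsilon)=O(K\epsilon^{-4})$, which gives both claims. ∎

## Appendix C: Proof of Theorem 4

All maps in this appendix are strictly increasing partial maps of $\{1,\dots,n\}$ into itself. Write $\Delta_\phi(x)=\phi(x)-x$. A point $x$ in the domain is *$\eta$-regular* if
$$|\Delta_\phi(y)-\Delta_\phi(x)|\le\eta|y-x|\quad\text{for all }y\text{ in the domain.}$$

**Lemma 3.** *If $\phi$ is undefined at no more than $\delta n$ points, then at most $8\delta n/\eta$ points of its domain are not $\eta$-regular.*

*Proof:* Give the gap between consecutive domain points $x<x'$ the weight
$$(x'-x-1)+(\phi(x')-\phi(x)-1).$$
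This weight bounds $|\Delta_\phi(x')-\Delta_\phi(x)|$. The domain and the range each miss at most $\delta n$ points, so the total weight is at most $2\delta n$.

Each irregular point is an endpoint of a closed interval $I$, with both endpoints in the domain, whose gaps weigh more than $\eta$ times its length $|I|$. Take a minimal subfamily of these intervals with the same union. No real point lies in three of them, so $\sum|I|\le4\delta n/\eta$. Each interval contains at most $2|I|$ integers. ∎

**Lemma 4.** *Suppose the network of Example 1, starting empty and with one queue per relay, delivers at least $(1-\epsilon)3T/2$ packets in $T$ slots. Let $w$ be the total time these packets spend at the relays. Then, uniformly in $T$ and the schedule,*
$$w\ \ge\ T\cdot2^{(1/8-o(1))\log_2^2(1/\epsilon)}.$$

*Proof:* Assume $\epsilon$ is small, and ignore packets that are not delivered within the $T$ slots.

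*Step 1: Maps from the relays.* Call a slot *full* if it contains three transmissions. There are at least $3T(1-\epsilon)$ transmissions, so at most $3\epsilon T$ slots are not full. Number the full uplink slots $1,\dots,n$ in time order, and let $Z_x$ be the color of the $x$th. Counting uplink transmissions gives
$$3n\ge(1-\epsilon)3T/2-6\epsilon T,\qquad\text{so}\qquad n\ge T/3 .$$

For $j=1,2$, define $\phi_j(x)=y$ if the packet received by $R_j$ in full uplink slot $x$ leaves in a full slot, together with the packet received by $R_0$ in full uplink slot $y$. This map has four properties.

- It is increasing, because both relays are FIFO.
- It satisfies $Z_{\phi_j(x)}=\pi_j(Z_x)$, because the two packets leave on downlinks of the same color.
- It is undefined at no more than $6\epsilon T\le18\epsilon n$ points. Each failure uses a non-full departure slot of $R_j$ or a non-full arrival slot of $R_0$.
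- It satisfies $\sum_x|\Delta_{\phi_j}(x)|\le w$, because $|y-x|$ is at most the sum of the two packets' waiting times.

Call $\phi$ a *$\sigma$-map* if $Z_{\phi(x)}=\sigma(Z_x)$ throughout its domain. Composing maps composes their permutations. The number of undefined points and the sum $\sum_x|\Delta_\phi(x)|$ are both subadditive under composition and unchanged by inversion.

The permutations $\pi_1,\pi_2$ generate $S_5$, so every $\sigma\in S_5$ is a product of at most $120$ of them. Put
$$\delta=2160\,\epsilon,\qquad D=\frac{120\,w}{\delta n}.$$
Every $\sigma$ then has a $\sigma$-map that is undefined at no more than $\delta n$ points. By Markov's inequality, this map has $|\Delta|>D$ at no more than $\delta n$ points.

*Step 2: Iterated commutators.* Let $k=\lfloor\log_{16}(1/(20\delta))\rfloor$ and $\eta=4^{-k}/2$. We claim that for $0\le i\le k$, every 5-cycle $\rho$ has a $\rho$-map that

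- is undefined at no more than $4^i\delta n$ points, and
- has $|\Delta|>(2\eta)^iD$ at no more than $8\cdot4^i\delta n/\eta$ points.

Step 1 gives the case $i=0$.

For $\tau=(1\,2\,3\,4\,5)$ and $\sigma=(1\,3\,5\,4\,2)$, composing from right to left gives $\tau\sigma\tau^{-1}\sigma^{-1}=(1\,4\,3\,5\,2)$. All 5-cycles are conjugate in $S_5$. Hence every 5-cycle $\rho$ equals $\tau\sigma\tau^{-1}\sigma^{-1}$ for some 5-cycles $\tau$ and $\sigma$.

Take a $\sigma$-map $\phi$ and a $\tau$-map $\chi$ from level $i$, and set $\omega=\chi\phi(\phi\chi)^{-1}$. This is a $\rho$-map, undefined at no more than $4^{i+1}\delta n$ points. Each $y$ in its domain equals $\phi(\chi(x))$ for a unique $x$, and
$$\Delta_\omega(y)=\big[\Delta_\chi(\phi(x))-\Delta_\chi(x)\big]-\big[\Delta_\phi(\chi(x))-\Delta_\phi(x)\big]. \tag{3}$$
Suppose $x$ is $\eta$-regular for both maps, and both $|\Delta_\phi(x)|$ and $|\Delta_\chi(x)|$ are at most $(2\eta)^iD$. Then (3) gives $|\Delta_\omega(y)|\le(2\eta)^{i+1}D$.

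By Lemma 3 and the induction hypothesis, each of these four conditions fails at no more than $8\cdot4^i\delta n/\eta$ points. This proves the claim at level $i+1$.

*Step 3: Some point must move.* At level $k$, the two kinds of exceptional points number at most
$$(4^k+16\cdot16^k)\,\delta n\le17n/20<n.$$
Some point of the domain therefore has $|\Delta|\le(2\eta)^kD=4^{-k^2}D$. A 5-cycle changes every color, so this point is not fixed, and $|\Delta|\ge1$. Hence $D\ge4^{k^2}$ and
$$w=18\,\epsilon nD\ge6\,\epsilon T\,4^{k^2}.$$
Since $k=\frac14\log_2(1/\epsilon)-O(1)$, the lemma follows. ∎

To prove Theorem 4, assume $\bar Q<\infty$. Then $E[Q(T+1)]\le\bar Q+1$ for infinitely many $T$. The number of arrivals in $T$ slots, divided by $T$, converges in probability to $3(1-\epsilon)/2$. For all sufficiently large such $T$, Markov's inequality shows that at least $(1-2\epsilon)3T/2$ packets are delivered with probability at least $1/2$.

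On this event, Lemma 4 applies with $2\epsilon$, and $\sum_{t\le T}Q(t)\ge w$. Taking expectations, dividing by $T$, and passing to the limit superior gives the stated bound. Lemma 4 holds on every sample path, so knowledge of future arrivals does not help. ∎
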